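\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\z}{{\bf z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Regularized Modal Regression on Markov-Dependent Observations:\\ Minimax Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal regression is a standard tool for data with outliers or heavy tails. For $m$ observations from a Markov chain, Gong et al.\ gave a learning rate for regularized modal regression (RMR) of order at best $m^{-1/5}$. We determine the optimal rate. Let $\beta$ be the source exponent, $s$ the covering exponent and $\gamma$ the pseudo spectral gap. We prove that the minimax excess modal risk is of order $(\gamma m)^{-2\beta/(5\beta+s)}$, with no logarithmic factor, for all $\beta>0$ and $0<s<2$. For the unmodified RMR estimator we more than double the earlier exponent at every $(\beta,s)$. When $\beta\le1$, no estimator in the same hypothesis space has a better rate. We also show that the discount $\gamma$ leaves the leading term when the responses are independent given the covariates and $5\beta+s>2$.
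\end{abstract}

\section{Introduction}
We study the non-parametric regression model
\[
Y=f^*(X)+\epsilon,
\]
in which the conditional mode of the noise is zero. The target $f^*$ is then the most likely response at each input. It is defined without any moment condition, which makes it a useful alternative to the conditional mean under skewed or heavy-tailed noise.

Parametric modal regression was developed by Lee \cite{lee} and Yao and Li \cite{yao}. Non-parametric methods are of two kinds. Local methods maximize an estimate of the joint density \cite{chen}, and Yuan and Spindler \cite{yuan} analyze them on dependent data. Global methods maximize, over a function class, a kernel estimate of the residual density at zero. For $m$ independent samples, Wang et al.\ \cite{wang} obtained the rate $m^{-1/7}$ for a regularized global method. Feng, Fan and Suykens \cite{feng} obtained $m^{-4/(10+3s)}$ when $f^*$ belongs to a fixed class with covering exponent $s$. This is the best rate we know of for such classes.

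Time series are rarely independent. The closest work to ours is that of Gong et al.\ \cite{gong}, who consider RMR on a Markov chain under a source condition of order $\beta\in(0,2]$. Their main result states the rate $m^{-\theta_0}$, up to a factor depending on the spectral gap, where
\begin{equation}\label{old}
\theta_0=\frac{2\beta}{8\beta+5s\beta+2s+4}<\frac15 .
\end{equation}
We know of no lower bound for this problem.

This paper supplies matching upper and lower bounds. Write $n=\gamma m$ and $b=\min\{\beta,1\}$. We show that RMR has the rate $n^{-2b/\max\{2,\,5b+s\}}$. The exponent always exceeds $2\theta_0$. For $\beta\ge1$ it equals $2/(5+s)$, which also exceeds $4/(10+3s)$. We then show that the minimax rate is $n^{-2\beta/(5\beta+s)}$. RMR attains it for $(2-s)/5\le\beta\le1$, and the same criterion maximized over a different set attains it for every other $\beta$. Our assumptions add two mild regularity conditions to those stated in \cite{gong}. Both are discussed in Remark \ref{rem:ass}, which also shows that the covering condition of \cite{gong} is insufficient by itself.

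Section 2 describes the model. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\section{Model and Methodology}
\subsection{Model Setup}
Let $\X\subset\mathbb R^d$ be compact. Let $\rho$ be the law of $(X,Y)$ on $\X\times\mathbb R$, with marginal $\rho_\X$ and conditional density $p(y|x)$. We assume that $f^*(x)$ is the unique maximizer of $p(\cdot|x)$. The modal risk and the excess risk are
\[
\R(f)=\int p(f(x)|x)\dif\rho_\X(x),\qquad \E(f)=\R(f^*)-\R(f).
\]
Given a representing function $\phi$, a bandwidth $\sigma\in(0,1]$ and a sample $\z=\{z_i=(x_i,y_i)\}_{i=1}^m$, put
\[
\ell_f(x,y)=\frac1\sigma\phi\Big(\frac{y-f(x)}{\sigma}\Big),\qquad
\R_\z^\sigma(f)=\frac1m\sum_{i=1}^m\ell_f(z_i),\qquad \R^\sigma(f)=\int\ell_f\dif\rho .
\]
We write $\D\xi=\frac1m\sum_i\xi(z_i)-\int\xi\dif\rho$. For functions, $\|\cdot\|_2$ is the norm of $L^2(\rho)$.

\subsection{Markovian Process}
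The observations $z_i$ form a stationary Markov chain with invariant law $\rho$. Let $P$ be its transition operator on $L^2(\rho)$, and let $\Pi\xi=\int\xi\dif\rho$.

\begin{definition}[\cite{paulin}]
The pseudo spectral gap is $\gamma=\max_{k\ge1}\,(1-\|P^k-\Pi\|^2)/k$.
\end{definition}

Reversibility is not required. A reversible chain with absolute spectral gap $\gamma_a$ has $\gamma=2\gamma_a-\gamma_a^2$, the factor used in \cite{gong}. Independent samples have $\gamma=1$.

\begin{definition}
The responses are \emph{conditionally independent} if, given $x_1,\dots,x_m$, the $y_i$ are independent with densities $p(\cdot|x_i)$.
\end{definition}

This property is assumed only where we say so.

\subsection{Regularized Modal Regression with Markov-Dependent Observations}
Let $K:\X\times\X\to[-\kappa,\kappa]$ be continuous. It need not be symmetric or positive semi-definite. Write $K_x=K(x,\cdot)$, and define on $L^2(\rho_\X)$
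\[
L_Ku=\int u(x)K_x\dif\rho_\X(x),\qquad |L_K|^\beta=(L_KL_K^*)^{\beta/2}.
\]
The sample dependent hypothesis space is $\mathcal H_{K,\z}=\mathrm{span}\{K_{x_1},\dots,K_{x_m}\}$. For $\al\in\mathbb R^m$ put $f_{\al}=\sum_i\alpha_iK_{x_i}$. With $1\le q\le2$ and $\lambda>0$, the RMR estimator is
\begin{equation}\label{rmr}
f_\z=f_{\al^\z},\qquad \al^\z\in\arg\max_{\al\in\mathbb R^m}\big\{\R_\z^\sigma(f_{\al})-\lambda\|\al\|_q^q\big\}.
\end{equation}
The cases $q=1,2$ are the estimators of \cite{gong}.

\section{Theoretical Assessments}
Let $\B$ be the closed absolutely convex hull of $\{K_x:x\in\X\}$ in $C(\X)$. This compact set is the closure of the unit ball of the space $\mathcal H_1$ in \cite{gong}. It contains $\int uK_x\dif\nu(x)$ whenever $\nu$ is a probability measure and $\|u\|_{L^2(\nu)}\le1$.

\begin{definition}
$\N_\infty(\B,\eta)$ is the least size of an $\eta$-net of $\B$ in the uniform norm. $\N_2(\B,\eta)$ is the supremum, over empirical measures $\nu$, of the least size of an $\eta$-net in $L^2(\nu)$.
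\end{definition}

Nets are subsets of the set they cover; allowing other centers changes the radius by at most a factor $2$. By the law of large numbers, a finite set with pairwise $L^2(\rho_\X)$ distances above $2\eta$ has the same property for some empirical measure. Hence $\B$ has a $2\eta$-net in $L^2(\rho_\X)$ of size at most $\N_2(\B,\eta)$.

\begin{assumption}[Complexity]\label{a1}
There are $0<s<2$ and $c_s>0$ such that
\[
\log\N_2(\B,\eta)\le c_s\eta^{-s}\quad(\eta>0),\qquad
\log\N_\infty(\B,\eta)\le c_s\eta^{-s}\log^2(e/\eta)\quad(0<\eta\le1).
\]
\end{assumption}

\begin{assumption}[Spectral gap]\label{a2}
The chain is stationary, and $n=\gamma m\ge1$.
\end{assumption}

\begin{assumption}[Density]\label{a3}
Each $p(\cdot|x)$ is twice continuously differentiable, and $|p''(y|x)|\le A$.
\end{assumption}

\begin{assumption}[Representing function]\label{a4}
$\phi$ is an even Lipschitz probability density with $\phi\le\phi(0)$, $\int u^2\phi(u)\dif u<\infty$ and $\int|\phi'|<\infty$.
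\end{assumption}

\begin{assumption}[Source]\label{a5}
$f^*=|L_K|^\beta g$ with $\beta>0$ and $\|g\|_2\le G$.
\end{assumption}

Throughout, $b=\min\{\beta,1\}$. The positive constants $C,c$ may change from line to line, and depend only on $s,c_s,\kappa,A,G,\beta,q$ and $\phi$.

\begin{remark}\label{rem:ass}
Two of these conditions are not stated in \cite{gong}. The first is $\int|\phi'|<\infty$. It restricts only the user's choice of $\phi$, and holds for every unimodal $\phi$, including all the examples given there. The second is the bound on $\N_\infty$. It follows from the bound on $\N_2$ whenever $K$ is H\"older continuous with any positive exponent (Lemma \ref{holder}). The proof in \cite{gong} also treats its nets as uniform nets, and some condition of this kind is needed, as the following example shows.

Let $\X$ be the vertex set of a $6$-regular Ramanujan graph of girth greater than $6m+1$ \cite{lps}. Let $(x_i)$ be the lazy random walk and let the noise be i.i.d.\ standard normal, so that $\gamma$ is bounded below by an absolute constant. Take $K(x',x)=\mathbf 1\{\mathrm{dist}(x',x)>m\}$.

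Balls of radius $m$ have VC dimension at most $2$. Indeed, if three points lie in one ball, all balls meeting them lie in a common induced tree. In a tree, the point closest to the median of the three lies in every ball containing the other two. So the bound on $\N_2$ holds with $s=4/3$ and an absolute $c_s$ \cite[Theorems 2.6.4 and 2.6.9]{vw}.

The function $f^*=|L_K|^\beta1$ is a constant not less than $2^{-\beta}$. But $K(x_i,x_j)=0$ for all $i,j$, so $f_\z=0$ and $\E(f_\z)\ge c$, however large $m$ is.
\end{remark}

The second inequality of the next lemma is due to \cite{feng}.

\begin{lemma}\label{comp}
Under Assumptions \ref{a3} and \ref{a4}, every measurable $f$ satisfies
\[
p(y|x)\le1+A/24,\qquad |\R^\sigma(f)-\R(f)|\le C\sigma^2,\qquad \E(f)\le\tfrac A2\|f-f^*\|_2^2 .
\]
\end{lemma}

\begin{proposition}\label{decomp}
Under the same assumptions, for every $\al\in\mathbb R^m$,
\[
\E(f_\z)+\lambda\|\al^\z\|_q^q\le \tfrac A2\|f_{\al}-f^*\|_2^2+\lambda\|\al\|_q^q+|\D\ell_{f_\z}|+|\D\ell_{f_{\al}}|+C\sigma^2 .
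\]
\end{proposition}

Only about a fraction $\sigma$ of the observations contributes to $\R_\z^\sigma(f)$. We therefore define the local sample size
\[
N_\sigma=\begin{cases}\min\{m\sigma,\,n\}&\text{if the responses are conditionally independent,}\\ n\sigma&\text{otherwise.}\end{cases}
\]
In both cases $N_\sigma\ge n\sigma$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold. Suppose that $\sigma\in(0,1]$ satisfies
\begin{equation}\label{cond}
N_\sigma\ge\sigma^{-4-s/b}\qquad\text{and}\qquad n\ge\sigma^{-2/b},
\end{equation}
and take $\lambda=m^{q-1}\sigma^{2+q(1/b-1)}$. Then for every $0<\delta<1$, with confidence at least $1-\delta$,
\[
\R(f^*)-\R(f_\z)\le C\log(2/\delta)\,\sigma^2 .
\]
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} hold, and take $\lambda$ as in Theorem \ref{t1}. Each of the following bounds holds with confidence at least $1-\delta$.

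(a) If $\theta=2b/\max\{2,5b+s\}$ and $\sigma=n^{-\theta/2}$, then
\[
\R(f^*)-\R(f_\z)\le C\log(2/\delta)\,(\gamma m)^{-\theta}.
\]

(b) If the responses are conditionally independent and $\sigma=\max\{m^{-b/(5b+s)},n^{-b/\max\{2,4b+s\}}\}$, then
\[
\R(f^*)-\R(f_\z)\le C\log(2/\delta)\Big(m^{-\frac{2b}{5b+s}}+(\gamma m)^{-\frac{2b}{\max\{2,4b+s\}}}\Big).
\]
\end{theorem}

\begin{remark}
We have $\theta>2\theta_0$ for all $\beta\in(0,2]$ and $s\in(0,2)$. For $\beta\le1$, the denominator in (\ref{old}) exceeds both $4$ and $10\beta+2s$. For $1\le\beta\le2$, we have $\theta_0\le1/(5+3s)$ and $\theta=2/(5+s)$. For example, at $\beta=s=1$ the exponent rises from $2/19$ to $1/3$. We also do not need the hypothesis $f^*\in\mathcal H_{K,\z}$ used in the error decomposition of \cite{gong}.
\end{remark}

\begin{remark}
Part (b) shows that dependence among the covariates alone can be free of cost. For $\beta\ge1$, RMR has the rate $m^{-2/(5+s)}$, with a constant independent of $\gamma$, as soon as $\gamma\ge m^{-1/(5+s)}$.
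\end{remark}

Outside the range $(2-s)/5\le\beta\le1$, we obtain a better exponent by maximizing the same criterion over a different set.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a5} hold, with any $\beta>0$. There is an estimator $\hat f$, depending only on $\z,K,\phi,s,\beta,G$ and $\gamma$, such that for every $0<\delta<1$, with confidence at least $1-\delta$,
\[
\R(f^*)-\R(\hat f)\le C\log(2/\delta)\,(\gamma m)^{-\frac{2\beta}{5\beta+s}} .
\]
\end{theorem}

For the lower bounds, call a chain \emph{admissible} if it is stationary, reversible and uniformly ergodic, has pseudo spectral gap $\gamma$, and satisfies Assumptions \ref{a3} and \ref{a5} with $A=G=1$ and unimodal conditional densities.

\begin{theorem}\label{t4}
Let $0<s<2$ and $\beta>0$. For each of (a) and (b) there are a fixed symmetric kernel on a compact subset of $\mathbb R$, satisfying Assumption \ref{a1}, and a constant $c>0$ such that the statement holds for all $\gamma\in(0,1]$ and $m\ge1/\gamma$.

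(a) For every estimator $\hat f$, some admissible chain has $\mathbb P\{\E(\hat f)\ge c(\gamma m)^{-2\beta/(5\beta+s)}\}\ge1/7$.

(b) Some admissible chain has $\mathbb P\{\inf_{f\in\mathcal H_{K,\z}}\E(f)\ge c(\gamma m)^{-\beta}\}\ge1/2$.
\end{theorem}

\begin{remark}
Theorems \ref{t3} and \ref{t4}(a) identify the minimax rate under Assumptions \ref{a1}--\ref{a5}, jointly in $m$ and $\gamma$. For $\beta\le1$ we have $\theta=\min\{\beta,2\beta/(5\beta+s)\}$. So no estimator with values in $\mathcal H_{K,\z}$ improves on Theorem \ref{t2}(a) in that range, and the change of exponent at $5\beta+s=2$ is caused by the hypothesis space. Taking $\gamma=1$ shows that the first term in Theorem \ref{t2}(b) is sharp for $\beta\le1$.
\end{remark}

\section{Proofs}
We begin with the two elementary statements above and then give four lemmas.

\begin{proof}[Proof of Lemma \ref{comp} and Proposition \ref{decomp}]
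Since $p'(f^*(x)|x)=0$, we have $p(f^*(x)+u|x)\ge p(f^*(x)|x)-Au^2/2$. This gives the third inequality, and integration over $|u|\le1/2$ gives the first. For the second, expand $\R^\sigma(f)=\iint p(f(x)+\sigma u|x)\phi(u)\dif u\dif\rho_\X$ in $\sigma u$ and use $\int u\phi(u)\dif u=0$. The proposition follows by inserting $\R_\z^\sigma(f)=\R^\sigma(f)+\D\ell_f$ and these bounds into (\ref{rmr}).
\end{proof}

\begin{lemma}\label{holder}
Suppose that the functions $K_x$ are uniformly H\"older continuous. Then the first bound of Assumption \ref{a1} implies the second, with a larger $c_s$.
\end{lemma}
\begin{proof}
Suppose that $\B$ shatters $k$ points with margin $\eta$. The Varshamov--Gilbert bound gives $e^{k/8}$ members of $\B$ at mutual empirical distance at least $\eta$. So the fat-shattering dimension satisfies $\mathrm{fat}(\eta)\le C\eta^{-s}$.

By the theorem of Alon et al.\ \cite{alon}, a class bounded by $\kappa$ has, on any $N$ points, a uniform $\eta$-net of log-size at most $C(1+\mathrm{fat}(c\eta))\log^2(eN/\eta)$. Let $a$ be the H\"older exponent. Apply this theorem on an $\eta^{1/a}$-net of $\X$, which has $O(\eta^{-d/a})$ points. H\"older continuity turns the result into a uniform $O(\eta)$-net on all of $\X$.
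\end{proof}

\begin{lemma}\label{bern}
For bounded $\xi$ and $t\ge1$,
\[
(\mathbb E|\D\xi|^t)^{1/t}\le C\big(\|\xi\|_2\sqrt{t/n}+\|\xi\|_\infty t/n\big).
\]
By Markov's inequality, $|\D\xi|$ obeys a bound of the same form with probability at least $1-e^{-t}$. Moreover, $\|P^l-\Pi\|\le2e^{-\gamma l/2}$ for all $l\ge1$.
\end{lemma}
\begin{proof}
We use the Bernstein inequality of \cite[Theorem 1.1]{jiang}; see also \cite{paulin}. For a stationary chain of length $m'$ with $\gamma'=1-\|P-\Pi\|>0$, and centered $\xi$, it gives
\[
\mathbb P\Big\{\Big|\sum_{i\le m'}\xi(z_i)\Big|>v\Big\}\le2\exp\Big(-\frac{\gamma'v^2}{4m'\|\xi\|_2^2+10\|\xi\|_\infty v}\Big).
\]
The $L^t$ norm of this sum is therefore at most $C(\|\xi\|_2\sqrt{m't/\gamma'}+\|\xi\|_\infty t/\gamma')$.

Let $k$ attain the maximum defining $\gamma$, so that $k\le1/\gamma\le m$. Each residue class of indices modulo $k$ is a chain with operator $P^k$, length $m'\le2m/k$ and $\gamma'\ge k\gamma/2$. Summing the $k$ bounds proves the first claim. Finally, $\|P^l-\Pi\|\le(1-k\gamma)^{\lfloor l/k\rfloor/2}\le e^{1/2}e^{-\gamma l/2}$.
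\end{proof}

\begin{lemma}\label{local}
Suppose that $|\xi(x,y)|\le w(x)/\sigma$ and $\int|\xi(x,y)|p(y|x)\dif y\le w(x)$. We call such a $w$ a weight for $\xi$. For $t\ge1$, with probability at least $1-4e^{-t}$,
\[
|\D\xi|\le C\big(\|w\|_2\sqrt{t/N_\sigma}+\|w\|_\infty t/N_\sigma\big).
\]
\end{lemma}
\begin{proof}
We have $\mathbb E[\xi^2|x]\le w(x)^2/\sigma$, so the case $N_\sigma=n\sigma$ is Lemma \ref{bern}.

Now let the responses be conditionally independent, and put $\bar\xi(x)=\mathbb E[\xi|x]$. Apply Lemma \ref{bern} to $\bar\xi$ and $w^2$. With probability at least $1-2e^{-t}$,
\[
|\D\bar\xi|\le C\big(\|w\|_2\sqrt{t/n}+\|w\|_\infty t/n\big),\qquad
W:=\frac1m\sum_iw(x_i)^2\le C\big(\|w\|_2^2+\|w\|_\infty^2t/n\big).
\]
Given the covariates, the classical Bernstein inequality bounds $|\D(\xi-\bar\xi)|$ by $C(\sqrt{Wt/(m\sigma)}+\|w\|_\infty t/(m\sigma))$, with probability at least $1-2e^{-t}$. Since $n\ge N_\sigma$ and $m\sigma\ge N_\sigma$, the claim follows.
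\end{proof}

\begin{lemma}\label{hilb}
Let $\Phi(x)$ be either $K_x\in L^2(\rho_\X)$ or the Hilbert--Schmidt operator $K_x\otimes K_x$. For bounded $u:\X\to\mathbb R$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\D(u\Phi)\|\le C\big(\|u\|_2\sqrt{t/n}+\|u\|_\infty t/n\big).
\]
\end{lemma}
\begin{proof}
It suffices to bound the $t$-th moment. By monotone convergence, we may first project $\Phi$ onto a finite-dimensional subspace. Let $\Gamma$ be an independent standard Gaussian vector in that subspace, and put $W=\sup_x|\langle\Gamma,\Phi(x)\rangle|$.

The set $\Phi(\X)$ is bounded and has metric entropy at most $C\eta^{-s}$, with $s<2$. Dudley's bound and Gaussian concentration \cite{vw} give $(\mathbb EW^t)^{1/t}\le C\sqrt t$, whatever the dimension. A standard normal variable has $L^t$ norm at least $c\sqrt t$. Applying Lemma \ref{bern} given $\Gamma$, we get
\[
c\sqrt t\,\big(\mathbb E\|\D(u\Phi)\|^t\big)^{1/t}\le\big(\mathbb E|\D(u\langle\Gamma,\Phi\rangle)|^t\big)^{1/t}
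\le C\sqrt t\,\big(\|u\|_2\sqrt{t/n}+\|u\|_\infty t/n\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
It is enough to prove that $\E(f_\z)\le Ct\sigma^2$ with probability at least $1-Ce^{-t}$, for each $t\ge1$. Since $\E$ is bounded, we may assume $t\le\sigma^{-2}$. Put
\[
R=\sigma^{1-1/b},\qquad \zeta=(2+s)/4,\qquad \Lambda=\log^2(e/\sigma).
\]
Then $s/2<\zeta<1$, and the first condition in (\ref{cond}) reads
\begin{equation}\label{bal}
1\le(R/\sigma)^s\le N_\sigma\sigma^4 .
\end{equation}

\medskip\noindent\textbf{Step I: The sample error.}
Fix a constant $C_0\ge1$. We claim that, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{unif}
|\D\ell_f|\le C\sigma^2(r^\zeta+t)\qquad\text{for all }0\le r\le C_0\sigma^{-3}\text{ and all }f\in rR\B .
\end{equation}
The proof is a chaining argument that ends with brackets, as in \cite{vw}. We use $L^2$ nets at the coarse scales, which determine the rate, and uniform nets at the fine scales, where logarithms are harmless.

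We first record three weights in the sense of Lemma \ref{local}. They follow from the boundedness of $p$, $\phi$ and $\phi'$, together with $\int|\phi(u+a)-\phi(u)|\dif u\le|a|\int|\phi'|$. The function $\ell_f$ has weight $C$. The difference $\ell_f-\ell_h$ has weight $C\min\{1,|f-h|/\sigma\}$. The envelope
\[
O_{h,\varepsilon}(x,y)=\frac1\sigma\int_{-\varepsilon}^{\varepsilon}\Big|\phi'\Big(\frac{y-h(x)}\sigma+u\Big)\Big|\dif u
\]
has weight $C\varepsilon$. If $\|f-h\|_\infty\le\varepsilon\sigma$, then $|\ell_f-\ell_h|\le O_{h,\varepsilon}$, and so
\begin{equation}\label{brk}
|\D(\ell_f-\ell_h)|\le|\D O_{h,\varepsilon}|+C\varepsilon .
\end{equation}

Fix $1\le r\le2C_0\sigma^{-3}$ and $1\le v\le C\sigma^{-2}$, and put $T=\sigma^2r^\zeta$. We show that, with probability at least $1-Ce^{-v}$,
\begin{equation}\label{shell}
\sup_{f\in rR\B}|\D\ell_f|\le C(T+v\sigma^2).
\end{equation}

\emph{Case $T\ge1$.} Take a minimal uniform $T\sigma$-net $\mathcal M$ of $rR\B$. By Assumption \ref{a1}, (\ref{bal}) and $r\le C\sigma^{-3}$,
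\[
\frac{\log|\mathcal M|}{N_\sigma}\le C\sigma^4(r/T)^s\Lambda=C\sigma^{4-2s}r^{s(2-s)/4}\Lambda\le C\sigma^{(2-s)/2}\Lambda\le C .
\]
Also $v/N_\sigma\le C$. Apply Lemma \ref{local} at level $\log|\mathcal M|+v$ and take a union bound. This gives $|\D\ell_h|\le C$ and $|\D O_{h,T}|\le CT$ for all $h\in\mathcal M$. Now (\ref{brk}) yields (\ref{shell}).

\emph{Case $T<1$.} Let $J=\lceil\log_2(1/T)\rceil$, so that $2\le2^J\le2/T\le2\sigma^{-2}$. For $0\le j\le J$, let $\mathcal M_j$ be a minimal $2^{-j}\sigma$-net of $rR\B$. We take it in $L^2(\rho_\X)$ if $j\le J/4$, and in the uniform norm otherwise.

By (\ref{bal}), $\log|\mathcal M_j|/N_\sigma\le C\sigma^4(r2^j)^s$ for $j\le J/4$. For $j>J/4$ there is an extra factor $\Lambda$. In that range $r2^j\ge(r/T)^{1/4}\ge\sigma^{-1/2}$, so $\Lambda\le C(r2^j)^{2\zeta-s}$. Put $t_j=\log(|\mathcal M_j||\mathcal M_{j-1}|)+j+v$, with $|\mathcal M_{-1}|=1$. Then for every $j$,
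\[
d_j:=t_j/N_\sigma\le C\big(T^24^{j\zeta}+v\sigma^4\big).
\]

For $f\in rR\B$, let $f_j$ be a nearest point of $\mathcal M_j$, and write
\[
\ell_f=\ell_{f_0}+\sum_{j=1}^J(\ell_{f_j}-\ell_{f_{j-1}})+(\ell_f-\ell_{f_J}).
\]
The $j$-th difference has a weight with $\|w\|_2\le C2^{-j}$ and $\|w\|_\infty\le C$. If $j>J/4+1$, both nets are uniform and $\|w\|_\infty\le C2^{-j}$.

Apply Lemma \ref{local} at level $t_0$ to every $\ell_{f_0}$, at level $t_j$ to every possible $j$-th difference, and at level $t_J$ to every $O_{h,2^{-J}}$ with $h\in\mathcal M_J$. The total failure probability is at most $Ce^{-v}$. Since $\mathcal M_J$ is a uniform net, (\ref{brk}) controls the last term, and we obtain
\begin{align*}
\sup_{f\in rR\B}|\D\ell_f|&\le C\Big(\sum_{j\le J}2^{-j}\sqrt{d_j}+\sum_{j\le J/4+1}d_j+\sum_{j\le J}2^{-j}d_j+2^{-J}\Big)\\
&\le C\Big(T+\sqrt v\,\sigma^2+T^22^{J/2}+(J+1)v\sigma^4+T^22^J\Big)\le C(T+v\sigma^2).
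\end{align*}
This proves (\ref{shell}).

Finally, use (\ref{shell}) with $r=2^k$ and $v=t+k$, for all $k\ge0$ with $2^k\le2C_0\sigma^{-3}$. Since $k\le C2^{k\zeta}$, a union bound gives (\ref{unif}).

\medskip\noindent\textbf{Step II: Approximation in $\mathcal H_{K,\z}$.}
We replace an integral by a sample average, a device familiar from coefficient-regularized least squares \cite{shi}. Let $\lambda_k>0$ be the singular values of $L_K$, with left singular functions $\psi_k$. Since $\lambda_k\le\kappa$, we can write $f^*=\sum_k\lambda_k^bg_k\psi_k$ with $(\sum_k g_k^2)^{1/2}\le G'=\kappa^{\beta-b}G$.

Put $\tau=\sqrt t\,\sigma^{1/b}$. The second condition in (\ref{cond}) gives $t/n\le\tau^2$. Also $\tau^{b-1}\le R$ and $\tau^{2b}\le t\sigma^2$. Define
\[
h=\sum_{\lambda_k\ge\tau}\lambda_k^{b-2}g_k\psi_k,\qquad u(x)=(L_K^*h)(x)=\langle K_x,h\rangle .
\]
Then
\begin{equation}\label{src}
\|u\|_2\le G'\tau^{b-1},\qquad\|u\|_\infty\le\kappa G'\tau^{b-2},\qquad\|L_Ku-f^*\|_2\le G'\tau^b .
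\end{equation}
Let $\alpha_i=u(x_i)/m$, so that $f_{\al}-L_Ku=\D(uK_x)$. Apply Lemma \ref{hilb} to this difference and Lemma \ref{bern} to $u^2$. With probability at least $1-2e^{-t}$,
\[
\|f_{\al}-L_Ku\|_2\le C\tau^b,\qquad\frac1m\sum_iu(x_i)^2\le C\tau^{2b-2}\le CR^2 .
\]
Since $\lambda=m^{q-1}\sigma^2R^{-q}$ and $q\le2$, it follows that
\begin{equation}\label{appr}
\|f_{\al}-f^*\|_2^2\le Ct\sigma^2,\qquad\lambda\|\al\|_q^q\le C\sigma^2,\qquad f_{\al}\in CR\B .
\end{equation}

\medskip\noindent\textbf{Step III: Combining the bounds.}
Let $r=\|\al^\z\|_1/R$, so that $f_\z\in rR\B$. H\"older's inequality and comparison with the zero vector in (\ref{rmr}) give
\[
\sigma^2r^q\le\lambda\|\al^\z\|_q^q\le\phi(0)/\sigma .
\]
So for $C_0$ large enough, (\ref{unif}) applies to both $f_\z$ and $f_{\al}$. Proposition \ref{decomp} and (\ref{appr}) yield
\[
\E(f_\z)\le Ct\sigma^2+\sigma^2(Cr^\zeta-r^q).
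\]
The last bracket is bounded above by a constant, because $\zeta<1\le q$. \qed

\subsection{Proof of Theorem \ref{t2}}
In (a), $\sigma$ is at least $n^{-b/(5b+s)}$ and $n^{-b/2}$. In (b), it is at least $m^{-b/(5b+s)}$, $n^{-b/(4b+s)}$ and $n^{-b/2}$. In each case (\ref{cond}) holds, and Theorem \ref{t1} applies. \qed

\subsection{Proof of Theorem \ref{t3}}
Put $\sigma=n^{-\beta/(5\beta+s)}$. As before, we may assume $1\le t\le\sigma^{-2}$. We may also assume $n\ge12$.

If $\beta\le1$, let $\hat f$ maximize $\R_\z^\sigma$ over $GR\B$. The bound (\ref{unif}) used only the first condition in (\ref{cond}), which holds here. By (\ref{src}), $GR\B$ contains $L_Ku$, and $\|L_Ku-f^*\|_2^2\le Ct\sigma^2$. Lemma \ref{comp} and (\ref{unif}) give $\E(\hat f)\le Ct\sigma^2$.

Now let $\beta>1$. We build a net from one part of the sample and select from it with another, as in \cite{rst}.

\medskip\noindent\textbf{Step I: The estimator.}
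Let $l=\lfloor m/3\rfloor$, so that $\gamma l\ge n/4$. Let $\nu$ be the empirical measure of $x_1,\dots,x_l$. For $w\in L^2(\nu)$ put $Iw=\int wK_x\dif\nu(x)\in C(\X)$. Write $B$ and $\hat B$ for $I$ regarded as a map into $L^2(\rho_\X)$ and $L^2(\nu)$ respectively. Put $S=B^*B$, $\hat S=\hat B^*\hat B$ and $a=(\beta-1)/2$. The set
\[
\mathcal F=\{I\hat S^aw:\|w\|_{L^2(\nu)}\le G\}
\]
is determined by the data. It lies in $M\B$, where $M=G\|K\|_\infty^{\beta-1}$.

Fix a deterministic minimal uniform $\sigma$-net $\mathcal M$ of $M\B$. Then $\log|\mathcal M|\le C\sigma^{-2}$. Let $\hat{\mathcal M}$ be a smallest subset of $\mathcal M$ whose $2\sigma$-balls in $L^2(\nu)$ cover $\mathcal F$. Let $\hat f$ maximize, over $\hat{\mathcal M}$, the average of $\ell_f$ on the last $l$ observations. Ties are broken in a fixed order.

Let $\hat\lambda_k$ be the $k$-th singular value of $\hat B$. In $L^2(\nu)$, the set $\B$ contains a $k$-dimensional ball of radius $\hat\lambda_k$. Comparing volumes gives $k\log2\le c_s(\hat\lambda_k/2)^{-s}$. So $\mathcal F$ is an ellipsoid in $L^2(\nu)$ with semi-axes $G\hat\lambda_k^\beta\le Ck^{-\beta/s}$. Such an ellipsoid has $\sigma$-entropy at most $C\sigma^{-s/\beta}$ \cite{cs}. Moving each center to its nearest point of $\mathcal M$, we get
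\[
\log|\hat{\mathcal M}|\le H:=C\sigma^{-s/\beta}=Cn\sigma^5 .
\]

\medskip\noindent\textbf{Step II: $\hat{\mathcal M}$ contains a good function.}
Put $\Delta=\sqrt{t/n}\le t\sigma^2$. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{pilot}
\|BB^*-L_KL_K^*\|\le C\Delta,\qquad\sup_{f\in\B}\big|\|f\|_{L^2(\nu)}^2-\|f\|_2^2\big|\le C\Delta .
\end{equation}
The first bound is Lemma \ref{hilb} with $\Phi(x)=K_x\otimes K_x$. For the second, Lemma \ref{bern} bounds the deviation of any bounded $\xi$ by $C\|\xi\|_\infty\sqrt{v/n}$, with probability at least $1-e^{-v}$; for $v>n$ this is trivial. Chaining $f^2$ along uniform $2^{-j}$-nets of $\B$ then gives the bound $C\sum_{j\ge0}2^{-j}\sqrt{(2^{js}(1+j)^2+t)/n}\le C\Delta$. The second bound in (\ref{pilot}) implies $\|S-\hat S\|\le C\Delta$.

For positive operators $U,V$ and $0<r\le1$, operator monotonicity gives $\|U^r-V^r\|\le\|U-V\|^r$. Every $r\ge1/2$ is an integer multiple of a number in $[1/2,1]$. By telescoping, $\|U^r-V^r\|\le C\|U-V\|^{1/2}$ for each fixed $r\ge1/2$, provided $\|U\|,\|V\|\le\kappa^2$.

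Thus $f^*$ is within $C\sqrt\Delta$ of $(BB^*)^{\beta/2}g$. By the singular value decomposition, the latter equals $BS^aw$ for some $w$ of norm at most $G$. Moreover,
\[
\|B(S^a-\hat S^a)\|=\|S^{1/2}(S^a-\hat S^a)\|\le\|S^{\beta/2}-\hat S^{\beta/2}\|+\|\hat S^{1/2}-S^{1/2}\|\,\|\hat S^a\|\le C\sqrt\Delta .
\]
So $f_1=I\hat S^aw\in\mathcal F$ satisfies $\|f_1-f^*\|_2^2\le C\Delta$. Choose $f_2\in\hat{\mathcal M}$ within $2\sigma$ of $f_1$ in $L^2(\nu)$. Since $f_1-f_2\in2M\B$, (\ref{pilot}) gives $\|f_1-f_2\|_2^2\le4\sigma^2+C\Delta$. Hence $\E(f_2)\le Ct\sigma^2$.

\medskip\noindent\textbf{Step III: Selection.}
For $f\in\mathcal M$, let $F_f$ be the event that the average of $\ell_f$ on the last $l$ observations differs from $\R^\sigma(f)$ by more than $C_1t\sigma^2$. We have $(H+t)/(n\sigma)\le Ct\sigma^4$. So for $C_1$ large enough, Lemma \ref{local} gives $\mathbb P(F_f)\le4e^{-H-t}$.

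The events $\{f\in\hat{\mathcal M}\}$ and $F_f$ depend on blocks at least $m/3$ steps apart. By the Markov property and Lemma \ref{bern}, the covariance of their indicators is at most $2e^{-n/6}$. Therefore
\[
\sum_{f\in\mathcal M}\mathbb P\big(\{f\in\hat{\mathcal M}\}\cap F_f\big)\le4e^{-H-t}\,\mathbb E|\hat{\mathcal M}|+2|\mathcal M|e^{-n/6}\le Ce^{-t}.
\]
The last step uses $n\ge\sigma^{-5}$ and $\log|\mathcal M|+t\le C\sigma^{-2}$. Outside these events, Lemma \ref{comp} gives $\E(\hat f)\le\E(f_2)+Ct\sigma^2\le Ct\sigma^2$. \qed

\subsection{Proof of Theorem \ref{t4}}
In both parts we use the chain $P=(1-\gamma_a)\mathrm{Id}+\gamma_a\Pi$ of Le\'on and Perron \cite{leon}, with $\gamma_a=1-\sqrt{1-\gamma}\le\gamma$. It is reversible and uniformly ergodic, and its pseudo spectral gap is $\gamma$. At each step it either repeats the last observation or draws a fresh one from $\rho$. The law of the drawing times does not depend on $\rho$, and the expected number of draws is $1+(m-1)\gamma_a\le2n$. Let $p_0$ be the standard normal density.

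\medskip\noindent\textbf{Step I: The kernel for (a).}
Identify $\{0,1\}^{\mathbb N}$ with the Cantor set $\X\subset[0,1]$, and let $\rho_\X$ be the uniform product measure. Put
\[
K(x',x)=\sum_{j\ge0}2^{j(1/2-1/s)}(-1)^{x_{j+1}+x'_{j+1}+\sum_{i\le j}x_ix'_i}.
\]
The series converges uniformly because $s<2$. Let $V_j$ be the space of functions $(-1)^{x_{j+1}}\omega(x_1,\dots,x_j)$. These spaces are mutually orthogonal. On $V_j$, the operator $L_K$ is $2^{-j/s}$ times an orthogonal Hadamard matrix, so $|L_K|=2^{-j/s}$ there.

To verify Assumption \ref{a1}, let $\mathcal C$ be the absolutely convex hull of $N$ vectors in $\{\pm1\}^N$. We claim that for each $0<a<2$,
\begin{equation}\label{maurey}
\log\N_\infty(\mathcal C,vN^{-1/2})\le C_aNv^{-a}\qquad(v>0).
\end{equation}
We use Maurey's empirical method; see \cite{carl}. Let $1\le k\le N$ and $r=2+\log(N/k)$. Each $y\in\mathcal C$ is the mean of a random signed generator. Averaging $k$ independent copies and using Hoeffding's inequality, we find an average $\bar y$ with $\sum_i|y_i-\bar y_i|^r\le N(C\sqrt{r/k})^r$.

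With $\varepsilon=eC\sqrt{r/k}$, this sum is at most $k\varepsilon^r$. So rounding $(y-\bar y)/\varepsilon$ towards zero gives an integer vector of $\ell_1$ norm at most $k$. The averages and the integer vectors each number at most $\binom{2N+k}k$. Hence
\[
\log\N_\infty\Big(\mathcal C,\,C\sqrt{\log(eN/k)/k}\Big)\le2k\log(3eN/k).
\]
Let $v_0$ be a large constant depending on $a$. For $v_0\le v<\sqrt N$, the choice $k=\lceil Nv^{-(a+2)/2}\rceil$ gives (\ref{maurey}). For $v<v_0$, take $k=N$ and subdivide each cube, which gives the bound $CN+N\log(1+C/v)\le C_aNv^{-a}$. For $v\ge\sqrt N$, one ball suffices.

The $j$-th components of the members of $\B$ lie in an isometric copy of $N^{1/2-1/s}\mathcal C$, with $N=2^j$. By (\ref{maurey}), this set has $\eta_j$-entropy at most $C_a2^{j(1-a/s)}\eta_j^{-a}$. Given $\eta\le1$, put $j_0=\lceil s\log_2(1/\eta)\rceil$ and $\eta_j=\eta/(8(1+|j-j_0|)^2)$, so that $\sum_j\eta_j\le\eta/2$. Use $a=s/2$ for $j\le j_0$ and $a=(s+2)/2$ for $j>j_0$. The entropy bounds decay geometrically away from $j_0$, up to polynomial factors, and their sum is at most $C\eta^{-s}$. Thus $\log\N_2(\B,\eta)\le\log\N_\infty(\B,\eta)\le C\eta^{-s}$. This extends to $\eta>1$ because $\B$ is bounded.

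\medskip\noindent\textbf{Step II: The densities.}
We use a perturbation of the kind that is classical in mode estimation \cite{has}. Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $|\psi''|\le1/8$ and $c_1=\psi'(0)>0$. For $0<h\le1/2$ put
\[
p_\pm(y)=p_0(y)\pm h^2\psi(y/h).
\]
On $[-1/2,1/2]$ we have $-1\le p_\pm''\le-1/8$, and outside $(-h,h)$ we have $p_\pm=p_0$. So $p_\pm$ are positive unimodal densities with $|p_\pm''|\le1$, and $p_-(y)=p_+(-y)$. Since $p_+'(0)=c_1h$ and $p_+'(h)<0$, the mode $\mu$ of $p_+$ lies in $[c_1h,h]$. Consequently
\begin{equation}\label{sep}
p_+(\mu)-p_+(y)\ge\mu^2/16\ge ch^2\quad(y\le0),\qquad
\mathrm{KL}(p_\pm,p_\mp)\le\int\frac{(p_+-p_-)^2}{p_\mp}\le Ch^5 .
\end{equation}

\medskip\noindent\textbf{Step III: Assouad's argument \cite{tsy}.}
Let $N=2^j$ be the least power of two with $N\ge n^{s/(5\beta+s)}$. Put $h=c_0N^{-\beta/s}$, with $c_0\le1/2$. For $\omega:\{0,1\}^j\to\{\pm1\}$, let $e_\omega(x)=(-1)^{x_{j+1}}\omega(x_1,\dots,x_j)$. Let $p(\cdot|x)$ be $p_+$ or $p_-$ according to the sign of $e_\omega(x)$. Then $f^*=\mu e_\omega=|L_K|^\beta g$ with $\|g\|_2=\mu N^{\beta/s}\le1$, so the chain is admissible.

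Suppose that $\omega$ and $\omega'$ differ at one point. Conditioning on the drawing times and using (\ref{sep}), the divergence between the two sample laws is at most $2n\cdot Ch^5/N\le2Cc_0^5$. For $c_0$ small, Pinsker's inequality bounds their total variation distance by $1/2$.

Put $Q=\rho_\X\{x:\hat f(x)e_\omega(x)\le0\}$. For fixed $x$, pair each $\omega$ with the $\omega'$ obtained by flipping it at $(x_1,\dots,x_j)$. Then
\[
\mathbb P_\omega\{\hat f(x)e_\omega(x)\le0\}+\mathbb P_{\omega'}\{\hat f(x)e_{\omega'}(x)\le0\}\ge1/2 .
\]
Averaging over $x$ and $\omega$ gives an $\omega$ with $\mathbb E_\omega Q\ge1/4$. Since $Q\le1$, it follows that $\mathbb P_\omega\{Q\ge1/8\}\ge1/7$. By (\ref{sep}), $\E(\hat f)\ge ch^2Q$, and $h^2\ge cn^{-2\beta/(5\beta+s)}$. This proves (a).

\medskip\noindent\textbf{Step IV: Proof of (b).}
Let $\X=\{0,1\}$ and $K(x',x)=\mathbf 1\{x'\ne x\}$. Assumption \ref{a1} holds for every $s$. Let $\rho_\X\{1\}=\varepsilon=1/(4n)$, so that $L_KL_K^*=\varepsilon(1-\varepsilon)\mathrm{Id}$. Take $g=1$ and standard normal noise, so that $f^*\equiv(\varepsilon(1-\varepsilon))^{\beta/2}$.

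With probability at least $1-2n\varepsilon=1/2$, every $x_i$ equals $0$. On this event every $f\in\mathcal H_{K,\z}$ has $f(0)=0$, and hence $\E(f)\ge(1-\varepsilon)(p_0(0)-p_0(f^*))\ge cn^{-\beta}$. \qed

\section{Conclusions}
Under source and covering conditions, the minimax excess modal risk on a Markov chain is of order $(\gamma m)^{-2\beta/(5\beta+s)}$. RMR attains this rate for $(2-s)/5\le\beta\le1$. For smaller $\beta$ it attains the best rate that its hypothesis space allows. The discount $\gamma$ is unavoidable in general, but it can leave the leading term when only the covariates are dependent.

Two questions remain open. For $\beta>1$ our optimal estimator differs from (\ref{rmr}), and we do not know whether (\ref{rmr}) itself can improve on the exponent $2/(5+s)$. We also do not claim that the second term in Theorem \ref{t2}(b) is sharp.

\end{document}
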